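# The Size of Linear and Semidefinite Duals for Set Partitioning into Few Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The subadditive dual of a set partitioning problem is a linear program whose constraint matrix does not depend on the costs. We ask whether a much smaller linear or semidefinite program can replace it. Fix $t$. For every matrix whose solutions use at most $t$ columns, we show that a linear extended formulation of size $r$ yields a strong dual with only $r^{1+o(1)}$ subadditivity constraints. For two families of matrices with $m$ rows we also determine the smallest semidefinite formulation, up to a factor $2^{O(\sqrt m)}$. If all columns are present, its size is $3^m$. If the columns are all sets of size $m/t$, for a fixed odd $t\ge3$, its size is again that of a subadditive dual. Hence general set partitioning with $n$ columns has no semidefinite formulations of size $(2-\varepsilon)^m n^{O(1)}$.

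## 1 Introduction

Integer programs have a strong dual. By the work of Gomory (1969) and Johnson (1973) its solutions are subadditive functions, and Wolsey (1981) uses them for sensitivity analysis. The drawback is size. Written as a linear program (LP), the dual has a constraint for every way of adding two partial right hand sides. Burdet and Johnson (1977) and Klabjan (2004) therefore build a dual function gradually, the latter with computational success on set partitioning instances of moderate size.

Is subadditivity to blame for the size? Another LP, with freely chosen variables, might serve as a dual for all costs and be much smaller. A semidefinite program might be smaller still. We study these questions for the set partitioning problem

$$z^{\mathrm{IP}}=\min\{cx : Ax=\mathbf 1,\ x\in\{0,1\}^n\}, \tag{1}$$

where $A$ is an $m\times n$ matrix with distinct nonzero 0/1 columns. We assume that (1) is feasible. We view a column as a subset of $[m]=\{1,\dots,m\}$ and a solution as a set of columns.

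Cost-independent duals correspond to extended formulations, whose size was characterized by Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013). For perfect matching, and hence for (1), Rothvoß (2017) proves a lower bound $2^{\Omega(m)}$ for LPs and OpenAI (2026) proves it for semidefinite programs. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) give strong semidefinite bounds for constraint satisfaction and related problems. These results do not identify the base of the exponential.

In the other direction, Martin, Rardin and Campbell (1990) turn dynamic programs into LPs. Faenza, Muñoz and Pokutta (2018) construct particular sets for which treewidth-based formulations are nearly optimal. We know of no earlier result showing that dynamic programming gives a nearly smallest LP for every matrix with short solutions.

Section 2 constructs hard problems of constant size. Section 3 embeds them in (1) by hashing, and Section 4 derives a general lower bound. Section 5 applies this bound to prove the two main theorems, which we state next.

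### The Subadditive Dual and the Main Results

Let $\mathcal S$ be a set of pairs of disjoint nonempty subsets of $[m]$, and consider the LP

$$\begin{aligned}\max\ &F([m])\\ &F(S)\le c_S && S \text{ a column of } A\\ &F(S\cup S')\le F(S)+F(S') && \{S,S'\}\in\mathcal S .\end{aligned}\tag{2}$$

With all pairs present, fewer than $3^m$ in number, this is the subadditive dual and its value is $z^{\mathrm{IP}}$. We call $\mathcal S$ *strong* if the value of (2) is $z^{\mathrm{IP}}$ for every $c$. We say that $\mathcal S$ *derives* a solution $\sigma$ if its constraints imply $F([m])\le\sum_{S\in\sigma}F(S)$. A set that derives all solutions is strong.

Let $\mathrm{SP}(A)$ be the convex hull of the solutions. A *semidefinite relaxation of size* $r$ is a set $K\supseteq \mathrm{SP}(A)$ that is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices. It is *linear* if only diagonal matrices are used, and it is a *formulation* if $K=\mathrm{SP}(A)$.

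For a strong $\mathcal S$, the LP dual of (2) is a linear formulation of size at most $4|\mathcal S|+1$, once the variables forced to zero are dropped. Our first theorem is a converse. Logarithms are to base 2.

**Theorem 1.** *For every $t$ there is a constant $C$ with the following property. If every solution of (1) has at most $t$ columns and $\mathrm{SP}(A)$ has a linear formulation of size $r\ge2$, then there is a strong $\mathcal S$ with $|\mathcal S|\le r\,2^{C\sqrt{\log r}}$.*

Some restriction on the length of solutions is necessary. The assignment problem has a small LP, but a strong $\mathcal S$ gives a $(\min,+)$ circuit for it, and such circuits have exponential size (Jerrum and Snir (1982)).

**Theorem 2.** *Let $t=2d+1\ge3$. There is a constant $C$, depending only on $t$, such that the following holds.*

1. *If the columns are all nonempty subsets of $[m]$, then every semidefinite formulation has size at least $3^m2^{-C\sqrt m}$.*
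2. *Let $m=tk$, let the columns be all subsets of size $k$, and put $\Theta=m!/((dk)!\,(dk)!\,k!)$. Then there is a strong $\mathcal S$ with $|\mathcal S|\le(d+1)\Theta$, and every semidefinite formulation has size at least $\Theta\,2^{-C\sqrt m}$.*

*Both lower bounds hold for every semidefinite relaxation $K$ with $\inf_K cx\ge z^{\mathrm{IP}}-1$ for all $c\in\{1,\dots,C\}^n$.*

In part 2 we have $n\le(3t)^{m/t}$ and $\Theta\ge2^{m-m/t}/(m+1)$. Taking $t$ large rules out formulations of size $(2-\varepsilon)^mn^{O(1)}$ for every $\varepsilon>0$.

The theorems concern programs chosen before the costs are known. They do not bound the size of a dual function for a single $c$. We do not prove the semidefinite analogue of Theorem 1, and the matrices in Theorem 2 have exponentially many columns. Throughout, constants may depend on $t$, and we do not try to keep them small.

## 2 Hard Local Problems

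Fix $t\ge3$ and let $\mathcal V$ consist of all $T\subseteq[t]$ with $|T|\ge2$. We think of $t$ columns, where the columns in $T$ share a variable $z_T$. The *view* $V(\pi)$ of a partition $\pi$ of $[t]$ is the set of all $T\in\mathcal V$ that lie in no single block of $\pi$. The *scope* of $i\in[t]$ is $\{T\in\mathcal V: i\in T\}$. It is the view of $\{\{i\},[t]\setminus\{i\}\}$.

A nonempty family $\mathcal P$ of partitions is *closed* if it is preserved by merging blocks. For a finite set $Z$, a function on $Z^{\mathcal V}$ is *$\mathcal P$-local* if it depends only on the variables in one view $V(\pi)$ with $\pi\in\mathcal P$.

A *hard pair* for $\mathcal P$ consists of functions $f=f_1+\dots+f_t$ and $D$ on some $Z^{\mathcal V}$. Each $f_i$ is integer valued and depends only on the scope of $i$. With expectations taken under the uniform distribution, we require

$$f\ge1,\qquad \mathbb E[Df]=-1,$$

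together with one of the following conditions.

- *Linear hard pair:* $\mathbb E[Dg]\ge0$ for every nonnegative $\mathcal P$-local $g$.
- *Semidefinite hard pair:* $\mathbb E[Dg^2]\ge0$ for every sum $g$ of $\mathcal P$-local functions.

### 2.1 The Linear Case

Consider a tree with leaves $1,\dots,t$ whose inner nodes have degree three. Each inner node splits the leaves into three blocks. We say that $\mathcal P$ *contains* the tree if it contains all these partitions.

The next proposition is a probabilistic form of the tree projection theorem of Sagiv and Shmueli (1993), and it is related to the acyclic covers of Otto (2012). The first step of its construction goes back to Vorob'ev (1962). We use the modular version of Atserias and Kolaitis (2021).

**Proposition 1.** *Let $\mathcal P$ be closed and contain all partitions with at most two blocks. If $\mathcal P$ contains no tree, then it has a linear hard pair.*

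*Proof.* By a *complex* we mean a family $\Delta$ of subsets of $\mathcal V$, called faces, that is closed under taking subsets, contains all scopes, and has each face inside a view from $\mathcal P$.

We first show that no complex is the set of cliques of a chordal graph. Otherwise the graph has a tree decomposition whose bags are faces (Gavril (1974)). Attach a leaf $i$, whose bag is the scope of $i$, to a bag containing this scope. Duplicate bags to make all degrees at most three, and keep the subtree spanning the new leaves.

Let $\pi'$ be the partition at a node of degree three. Each $T\in V(\pi')$ occurs in two branches and hence in the bag of the node. Thus $V(\pi')\subseteq V(\pi)$ for some $\pi\in\mathcal P$. Looking at sets $T$ of size two shows that $\pi$ refines $\pi'$, so $\pi'\in\mathcal P$. Suppressing nodes of degree two now gives a tree contained in $\mathcal P$, a contradiction.

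A *system* on $\Delta$ is a family of distributions $\mu_J$ on $Z^J$, $J\in\Delta$, that is consistent under taking marginals. An assignment $z$ *satisfies* $J$ if $\mu_J(z_J)>0$. We show by induction on $|\Delta|$ that every complex has a system in which no assignment satisfies all scopes.

By the first part, $\Delta$ has a minimal non-face with at least three elements, or its graph has an induced cycle of length at least four. Restrict $\Delta$ to the corresponding vertices. Each of them lies in the same number $q\ge2$ of maximal faces of the restriction. On one maximal face take the uniform distribution on tuples over $\mathbb Z_q$ with sum 1, and on the others use sum 0. All smaller faces get uniform marginals. Setting the remaining variables to 0 gives a system $\mu^0$ on $\Delta$. Adding the equations shows that no assignment satisfies all faces.

For every assignment $s$ that satisfies all scopes, the faces satisfied by $s$ form a complex $\Delta_s\subsetneq\Delta$. Let $\mu^s$ be the system on $\Delta_s$ given by induction.

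Define $\mu_J$ as follows. Draw $y$ from $\mu^0_J$. For each such $s$, the set $J_s=\{T\in J:y_T=s_T\}$ belongs to $\Delta_s$, so we can draw $s$-labels on $J_s$ from $\mu^s_{J_s}$. Do this independently for all $s$. The new value of variable $T$ is $y_T$ together with its labels.

These distributions are consistent. If an assignment satisfied all scopes, its $y$-part would be some $s$, and its $s$-labels would satisfy all scopes in $\mu^s$. This is impossible, which completes the induction.

Apply this to the complex $\Delta$ of all subsets of views. Let $d_J=|Z|^{|J|}\mu_J$ and

$$D=\sum_{J\in\Delta}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}d_{J'}.$$

By consistency the inner sum has mean zero in each variable of $J$. Hence $\mathbb E[D\mid z_J]=d_J$ for all $J\in\Delta$. Let $f$ be twice the number of unsatisfied scopes, minus 1. Then $(f,D)$ is a linear hard pair. □

### 2.2 The Semidefinite Case

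Call a function of $M$ variables *deficient* if it is a sum of functions each of which ignores one variable. For binary variables, every nonnegative quadratic is a sum of squares of polynomials of degree $\lceil M/2\rceil$ (Fawzi, Saunderson and Parrilo (2016)). Larger alphabets behave differently.

**Proposition 2.** *For every $M\ge2$ there are a finite set $Z$ and a nonnegative function on $Z^M$ that is a sum of functions of two variables but not a sum of squares of deficient functions.*

*Proof.* Write $\mathbf e(\alpha)=\exp(2\pi i\alpha)$ and $k=3M$. Let $q$ be large and $\rho=\sqrt q/5$. A ball of radius $\rho$ in $\mathbb R^q$ has volume less than 1. By the Minkowski–Hlawka theorem (Cassels (1959)), there is therefore a lattice $\Lambda^*$ of determinant 1 whose nonzero vectors are longer than $\rho$. Its dual $\Lambda$ also has determinant 1, so some point $s_0$ is at distance at least $\rho$ from $\Lambda$. On $\Lambda^M$ define

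$$g(z)=\|s-s_0\|^2-\rho^2\ge0,\qquad s=z_1+\dots+z_M .$$

This is a sum of functions of two variables. We show that its restriction to some finite $Z^M$ has the required property.

*A signed measure on $\Lambda$.* Take a smooth real radial function on $\mathbb R^k$ of $L^2$ norm 1, supported in the open ball of radius $1/2$. Write its convolution with itself as $\varphi(\|\cdot\|)$. Then $\varphi$ is smooth and even, $\varphi(0)=1$, $\varphi$ vanishes on $[1,\infty)$, and $\varphi(\|\theta-\theta'\|)$ is a positive semidefinite kernel on $\mathbb R^k$. Note that $\varphi$ does not depend on $q$.

Put $\tau=\rho/k$ and $\Phi(\theta)=\varphi(\|\theta\|/\tau)$ for $\theta\in\mathbb R^q$. Let $e_\theta(s)=\mathbf e(\theta\cdot(s-s_0))$ and define

$$\ell(s)=\int\Phi(\theta)\overline{e_\theta(s)}\,d\theta,\qquad \mathcal L(\psi)=\sum_{s\in\Lambda}\ell(s)\psi(s).$$

The function $\ell$ is real and decays faster than any power. Poisson summation gives

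$$\mathcal L(e_\theta)=\sum_{\lambda\in\Lambda^*}\mathbf e(-\lambda\cdot s_0)\,\Phi(\theta-\lambda).\tag{3}$$

Near $\theta=0$ this equals $\Phi(\theta)$. Hence $\mathcal L(1)=1$, and taking the Laplacian at 0 gives $\mathcal L(\|s-s_0\|^2)=-25k^2\varphi''(0)/(4\pi^2)$. This value is independent of $q$, whereas $\rho^2=q/25$. Viewing $g$ as a function of $s$, we fix $q$ so that

$$\mathcal L(g)<0.\tag{4}$$

Next we show that $\mathcal L(|\Psi|^2)\ge0$ for every $\Psi=\sum_{j\le k}\alpha_je_{\theta_j}$. Join $j$ and $j'$ if $\theta_j-\theta_{j'}$ is within distance $\tau$ of $\Lambda^*$. Shifting $\theta_j$ by a vector of $\Lambda^*$ only changes the phase of $\alpha_j$. Using a spanning forest, we may thus assume that $\|\theta_j-\theta_{j'}\|\le(k-1)\tau$ within each component.

By (3), $\mathcal L(e_{\theta_j-\theta_{j'}})$ is then $\Phi(\theta_j-\theta_{j'})$ within a component and 0 between components. Each block of this matrix is positive semidefinite, because $k$ points lie in a subspace of dimension $k$.

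A real linear function $v\cdot s$ is the limit of $(\mathbf e(\epsilon v\cdot s)-1)/(2\pi i\epsilon)$ as $\epsilon\to0$. Dominated convergence and $k=3M$ therefore give

$$\mathcal L(|\Psi|^2)\ge0\quad\text{if }\ \Psi(s)=\sum_{j\le M}\mathbf e(\theta_j\cdot s)\,p_j(s)\ \text{ with complex polynomials of degree}\le1.\tag{5}$$

*Averaging a representation.* Suppose that $g$ is a sum of squares of deficient functions on every finite $Z^M$ with $Z\subset\Lambda$. Each representation $\sum_j\psi_j^2$ gives a kernel $\sum_j\psi_j(z)\psi_j(z')$, bounded in absolute value by $\sqrt{g(z)g(z')}$. A pointwise limit gives a positive semidefinite kernel $G$ on $\Lambda^M$ with diagonal $g$. It vanishes after taking one difference in each of the variables $z_1,\dots,z_M$.

The kernels with these properties form a compact convex set, which is preserved by the translations of $\Lambda^M$ that fix $s$. By the Markov–Kakutani fixed point theorem we may take $G$ invariant under these translations. Bochner's theorem then gives

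$$G(z,z')=\int\mathbf e\Big(\sum_{j\ge2}\theta_j\cdot(z_j-z'_j)\Big)\,G_\theta(s,s')\,d\nu(\theta),$$

where $\nu$ is a finite measure on $(\mathbb R^q/\Lambda^*)^{M-1}$ and the $G_\theta$ are positive semidefinite kernels on $\Lambda$.

Put $\theta_1=0$ and let $E_h$ be the shift of $s$ by $h$. By uniqueness of Fourier coefficients, for almost every $\theta$ the functions $G_\theta(\cdot,s')$ are annihilated by

$$\prod_{j\le M}\big(\mathbf e(\theta_j\cdot h_j)E_{h_j}-1\big)\qquad\text{for all }h_1,\dots,h_M\in\Lambda .$$

As $h_j$ varies, the $j$th factors generate a maximal ideal of the ring of shift operators. By the Chinese remainder theorem, the annihilated functions have the form $\sum_j\mathbf e(-\theta_j\cdot s)p_j(s)$ with $\deg p_j<M$. They span a finite-dimensional space, so $G_\theta(s,s)$ is a finite sum of terms $|\Psi(s)|^2$ with $\Psi$ of this form.

Merge equal frequencies in such a $\Psi$. If some $p_j$ has degree at least two, the mean of $|\Psi|^2$ over a lattice box of radius $R$ is $\Omega(R^4)$, since the oscillating cross terms are of lower order. The mean of $g(s)=\int G_\theta(s,s)\,d\nu$ is $O(R^2)$. By Fatou's lemma, all degrees are at most one for almost every $\theta$. Now (5) and Fubini's theorem give $\mathcal L(g)\ge0$, contrary to (4). □

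We distribute the variables as in replicated secret sharing with an honest majority (see Maurer (2006)).

**Proposition 3.** *Let $t=2d+1$ and let $\mathcal P$ consist of the partitions having a block with more than $d$ elements. Then $\mathcal P$ has a semidefinite hard pair.*

*Proof.* Let $g$ be the function from Proposition 2 in the variables $z_T$ with $|T|=d+1$. The sums of squares of deficient functions form a closed convex cone. Hence some function $D$ of these variables has $\mathbb E[Dg]<0$ and $\mathbb E[D\psi^2]\ge0$ for all deficient $\psi$. Every view from $\mathcal P$ misses one of these variables. A sum of $\mathcal P$-local functions is therefore deficient once the other variables are fixed.

Any two sets of size $d+1$ intersect, so $g=\sum_ig_i$ with $g_i$ depending only on the scope of $i$. Let $f_i=\lceil\lambda g_i\rceil+1$. For large $\lambda$ we have $f\ge1$ and $\mathbb E[Df]<0$, and it remains to rescale $D$. □

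## 3 Hashing a Relaxation

A *coloring* gives colors from $[t]$ to some of the columns, in such a way that every solution made of colored columns uses all colors. A solution is *rainbow* if it consists of one column $S_i$ of each color $i$. For $I\subseteq[t]$ we write $S_I=\bigcup_{i\in I}S_i$.

Let $\Omega$ be a nonempty family of rainbow solutions. Two of them lie in the same *$\pi$-cell* if they have the same $S_I$ for every block $I$ of $\pi$. A nonempty intersection of a $\pi$-cell and a $\pi'$-cell is a cell of the common refinement. Both theorems rest on the following lower bound.

**Proposition 4.** *Let $\mathcal P$ be closed and have a linear (respectively semidefinite) hard pair, and let $C$ be a sufficiently large integer. Let $K$ be a linear (respectively semidefinite) relaxation of size $r\ge2$, and put $\gamma=2^{C\sqrt{\log r}}$. Suppose that*

*(a) every cell of a partition with two blocks has at most $|\Omega|/\gamma$ elements, and*

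*(b) every cell of a partition outside $\mathcal P$ has at most $|\Omega|/(r\gamma)$ elements.*

*Then $\inf_Kcx<z^{\mathrm{IP}}-1$ for some $c\in\{1,\dots,C\}^n$.*

The proof takes this section and the next. In both we assume (a) and (b) and suppose that no such $c$ exists.

We begin with the standard factorization. For each $\sigma\in\Omega$ choose a matrix in the description of $K$ that maps to the incidence vector $x_\sigma$. Restricting the program to the sum of the ranges of these matrices makes it strictly feasible, so strong duality applies. Append a diagonal entry 1 and change the basis. We obtain matrices $Q_\sigma\succeq0$ of order $r'\le r+1$, with average $I$, such that whenever $cx\ge\beta$ on $K$ there is a $P\succeq0$ with

$$cx_\sigma-\beta=\operatorname{tr}(PQ_\sigma)\qquad\text{for all }\sigma\in\Omega.\tag{6}$$

In the linear case all these matrices are diagonal.

Let $\Omega'=\{\sigma:\operatorname{tr}Q_\sigma\le4r\}$, which is at least half of $\Omega$. Let $\mathcal H=\bigoplus_{\sigma\in\Omega'}\mathbb R^{r'}$ and define $B:\mathbb R^{r'}\to\mathcal H$ by

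$$Bv=|\Omega|^{-1/2}\big(Q_\sigma^{1/2}v\big)_{\sigma\in\Omega'} .$$

For $\omega\subseteq\Omega$ let $1_\omega$ project $\mathcal H$ onto the summands indexed by $\omega\cap\Omega'$. Unmarked norms of matrices are operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We have $\|B\|\le1$, and (b) gives

$$\|1_\omega B\|^2\le4/\gamma\qquad\text{for every cell $\omega$ of a partition outside }\mathcal P.\tag{7}$$

### 3.1 Decomposition

We split $B$ into pieces, each of which can be concentrated only on cells of one partition and of its coarsenings. A subspace of $\mathcal H$ with orthogonal projection $\Pi$ is *$(\pi,\theta)$-pure* if

- $\Pi$ commutes with $1_\omega$ for every $\pi$-cell $\omega$, and
- $\|1_\omega\Pi\|^2\le\theta$ for every cell $\omega$ of a partition that is not a coarsening of $\pi$.

Here $\pi$ counts as a coarsening of itself. List $\mathcal P$ as $\pi_1,\dots,\pi_J$ by nonincreasing number of blocks.

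**Proposition 5.** *Let $0<\theta\le1$ and $\epsilon=16(\theta/16)^{2^J}$, and assume $4/\gamma\le\epsilon$. There are $(\pi_j,\theta)$-pure subspaces of dimension at most $r'/\epsilon$, with projections $\Pi_j$, such that the operators $B_1=B$, $B_{j+1}=(I-\Pi_j)B_j$ satisfy $\|B_{J+1}\|^2\le\theta$.*

*Proof.* Let $\epsilon_1=\epsilon$ and $\epsilon_{j+1}=4\sqrt{\epsilon_j}$, so that $\epsilon_{J+1}=\theta$. Before step $j$, call a partition *finished* if it is outside $\mathcal P$ or among $\pi_1,\dots,\pi_{j-1}$. We maintain $\|1_\omega B_j\|^2\le\epsilon_j$ for all cells of finished partitions. For $j=1$ this is (7).

For each $\pi_j$-cell $\omega$, take the eigenvectors of $1_\omega B_jB_j^T1_\omega$ with eigenvalue above $\sqrt{\epsilon_j}$. Let $\Pi_j$ project onto their joint span. Its rank is at most $\|B_j\|_F^2/\sqrt{\epsilon_j}\le r'/\epsilon$. It commutes with each such $1_\omega$, and $\|1_\omega B_{j+1}\|^2\le\sqrt{\epsilon_j}$.

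Let $\omega'$ be a cell of a partition that is not a coarsening of $\pi_j$. Then

$$1_{\omega'}\Pi_j1_{\omega'}\preceq\epsilon_j^{-1/2}\sum_\omega1_{\omega\cap\omega'}B_jB_j^T1_{\omega\cap\omega'} .$$

The summands act on orthogonal subspaces. Each nonempty $\omega\cap\omega'$ is a cell of a strict refinement of $\pi_j$, which is finished. Hence $\|1_{\omega'}\Pi_j\|^2\le\sqrt{\epsilon_j}\le\theta$, which proves purity.

No finished partition is a coarsening of $\pi_j$. Its cells $\omega'$ therefore satisfy

$$\|1_{\omega'}B_{j+1}\|\le\epsilon_j^{1/2}+\epsilon_j^{1/4}\le\sqrt{\epsilon_{j+1}},$$

and the invariant is preserved. The last partition has one block and the single cell $\Omega$, which gives the bound on $B_{J+1}$. □

### 3.2 Random Parities

Choose $u_1,\dots,u_L$ independently and uniformly among the vectors of even weight in $\mathbb F_2^m$. The *hash* of a rainbow solution is the $L\times t$ matrix $(u_l\cdot S_i)_{l,i}$. It lies in the set $\mathcal Y$ of binary matrices with even row sums, and $|\mathcal Y|=2^{(t-1)L}$. We write $1_y$ for the projection onto the solutions with hash $y$.

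For $\emptyset\ne I\subsetneq[t]$, the sign $\chi_{l,I}=(-1)^{u_l\cdot S_I}$ is constant on the cells of $\{I,[t]\setminus I\}$. Its values on two different cells satisfy

$$\mathbb E[\chi_{l,I}(\sigma)\chi_{l,I}(\sigma')]=0.\tag{8}$$

Indeed, this could fail only if $S_I$ and $S'_I$ were complementary. Their columns would then form a solution that misses a color.

**Proposition 6.** *For every $0<\delta\le1$ there is a constant $C_2\ge t$ such that the following holds for all large $L$. Let $\Pi$ project onto a fixed $(\pi,2^{-C_2L})$-pure subspace $W$ of dimension at most $2^{L^2}$, and let $k=t-|\pi|$. With probability at least $1-2^{-L}$,*

$$\|1_y\Pi\|^2\le2^{\delta L}\,2^{-kL}\qquad\text{for all }y\in\mathcal Y .$$

*Proof.* Put $\theta=2^{-C_2L}$ and fix $y$. Let $E_l$ be the set of solutions whose hash agrees with $y$ in the first $l$ rows. On $W$ consider the operators

$$G_l=2^{kl}\,\Pi1_{E_l}\Pi+I .$$

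The indicator of agreement in row $l$ is $2^{1-t}\sum_{I\subseteq[t-1]}\pm\chi_{l,I}$, with signs determined by $y$. The $2^{|\pi|-1}$ sets $I$ that are unions of blocks contribute at most $2^{-k}$ in total. Summing over the other sets $I$, we get

$$0\preceq G_l\preceq G_{l-1}+2^{k+1-t}\sum_I\pm\Delta_I,\qquad\Delta_I=2^{k(l-1)}\,\Pi\chi_{l,I}1_{E_{l-1}}\Pi.\tag{9}$$

Condition on $u_1,\dots,u_{l-1}$ and write $G=G_{l-1}$. By (8) and purity, with $\omega$ ranging over the cells of $\{I,[t]\setminus I\}$,

$$\mathbb E\Delta_I^2=4^{k(l-1)}\sum_\omega(\Pi1_{\omega\cap E_{l-1}}\Pi)^2\preceq4^{tL}\theta\,I .$$

Let $H=G^{-1/2}\Delta_IG^{-1/2}$. Since $-G\preceq\Delta_I\preceq G$, we have $\|H\|\le1$. Since $G\succeq I$, we have $\mathbb EH^2\preceq4^{tL}\theta I$.

Let $p$ be a power of two with $2L/\delta\le p<4L/\delta$. Symmetric matrices satisfy $\operatorname{tr}(HG)^p\le\operatorname{tr}(H^pG^p)$ for such $p$ (Bhatia (1997), Section IX.3). Therefore

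$$\mathbb E\operatorname{tr}\Delta_I^p\le\mathbb E\operatorname{tr}(H^pG^p)\le\mathbb E\operatorname{tr}(H^2G^p)\le4^{tL}\theta\operatorname{tr}G^p .$$

Now apply the norm $(\mathbb E\operatorname{tr}(\cdot)^p)^{1/p}$, which is monotone on positive semidefinite matrices, to (9). From $G_{l-1}$ to $G_l$ it grows by a factor of at most $1+2^t(4^{tL}\theta)^{1/p}$. This is at most $2^{\delta/4}$ if $C_2$ is large. The norm of $G_0=2I$ is at most $2\cdot2^{\delta L/2}$. For large $L$, Markov's inequality gives

$$\Pr\big[\|G_L\|>2^{\delta L}\big]\le\big(2\cdot2^{-\delta L/4}\big)^p\le2^{-L^2/4}.$$

A union bound over $y$ finishes the proof. □

### 3.3 The Cost Vectors

Let $(f,D)$ be the hard pair, over the alphabet $Z$. Put $b=\lceil C_1\sqrt{\log r}\rceil$ and $N=2^b$. We use the hash to make the columns in $T$ agree on a *pointer* $a_T\in\mathbb F_2^b$. Given *tables* $w_T:\mathbb F_2^b\to Z$, write $w(a)=(w_T(a_T))_{T\in\mathcal V}$.

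**Proposition 7.** *If first $C_1$ and then $C$ are chosen large enough, there are positive semidefinite matrices $Q(a)$, $R_\pi(a)$ for $\pi\in\mathcal P$, and $P_w$, all of order $r'$, with the following properties. The matrix $R_\pi(a)$ depends only on the pointers in $V(\pi)$, the sum $R(a)=\sum_\pi R_\pi(a)$ is positive definite, and for all $a$ and $w$*

$$Q(a)\preceq R(a),\qquad\operatorname{tr}(P_wQ(a))=f(w(a)),\qquad\operatorname{tr}(P_wR(a))\le N^{1/8}.\tag{10}$$

*In the linear case $Q(a)$ and $P_w$ are diagonal.*

*Proof.* Let $L=b\sum_{T\in\mathcal V}(|T|-1)$. Choose a constant $\delta$ so that $\lambda=2^{\delta L}$ satisfies $\lambda^{J+1}\le N^{1/16}$. Take $C_2$ from Proposition 6 and put $\theta=2^{-C_2L}$. For large $C$, Proposition 5 applies. Its subspaces have dimension at most $r'2^{O(L)}$, which is at most $2^{L^2}$ for large $C_1$.

*The hash.* Consider a nontrivial character of $\mathcal Y$. Sum it over the hashes of all solutions in $\Omega'$ and divide by $|\Omega|$. By (8) and (a), the result has second moment at most $1/\gamma$. For large $C$ we have $|\mathcal Y|\gamma^{-1/2}\le1/16$. Hence, with probability at least $3/4$, the absolute values of all these sums add up to at most $1/4$.

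By Fourier inversion and Proposition 6, we can fix $u_1,\dots,u_L$ so that for all $y$ and $j$

$$\frac{|\Omega|}{4|\mathcal Y|}\le\big|\{\sigma\in\Omega'\text{ with hash }y\}\big|\le\frac{2|\Omega|}{|\mathcal Y|},\qquad\|1_y\Pi_j\|^2\le\lambda2^{-k_jL},\tag{11}$$

where $k_j=t-|\pi_j|$.

*The costs.* Reserve $b$ rows of the hash for each pair $(T,i)$ with $i\in T\setminus\{\min T\}$. Define $y(a)\in\mathcal Y$ by writing, in these rows, $a_T$ in columns $\min T$ and $i$, and zeros elsewhere.

A column $S$ of $A$ with color $i$ is *admissible* if $(u_l\cdot S)_l$ is column $i$ of some $y(a)$. It then determines $a_T$ for all $T\ni i$. If all columns of a rainbow solution are admissible, the even row sums force them to agree on every pointer. The hash of the solution is then $y(a)$ for a single $a$.

Let $C_0=1+(t+1)\max_i\|f_i\|_\infty$. Given $w$, an admissible column of color $i$ gets the cost $C_0+f_i(w(a))$. Every other column gets the cost $tC_0+1$. These costs lie in $\{1,\dots,C\}$.

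A solution with an inadmissible column, or with more than $t$ columns, costs at least $tC_0+1$. Any other solution is rainbow and costs $tC_0+f(w(a))\ge tC_0+1$. By our assumption, $cx\ge tC_0$ on $K$.

Let $P_w$ be given by (6) with $\beta=tC_0$. Let $Q(a)$ be the average of $Q_\sigma$ over the $\sigma\in\Omega'$ with hash $y(a)$. This gives the equation in (10). Moreover $\operatorname{tr}(P_wQ_\sigma)=O(1)$ on $\Omega$, and averaging gives $\operatorname{tr}P_w=O(1)$.

*Domination.* Let $\Gamma_{j,y}$ be the sum of the $1_{y'}$ over the $2^{k_jL}$ matrices $y'$ that, in every row, have the same sum as $y$ over each block of $\pi_j$. It projects onto a union of $\pi_j$-cells, so it commutes with $\Pi_j$. Thus $1_y\Pi_j=1_y\Pi_j\Gamma_{j,y}$, and (11) gives

$$\Pi_j1_y\Pi_j\preceq\lambda2^{-k_jL}\,\Gamma_{j,y}.\tag{12}$$

We have $B=\sum_j\Pi_jB_j+B_{J+1}$ and $|\mathcal Y|\theta\le1$. For $y=y(a)$, the bounds (11), (12) and the Cauchy–Schwarz inequality yield

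$$Q(a)\preceq4|\mathcal Y|\,B^T1_yB\preceq4(J+1)\Big(I+\lambda|\mathcal Y|\sum_j2^{-k_jL}B_j^T\Gamma_{j,y}B_j\Big).$$

Let $R_{\pi_j}(a)$ be the $j$th term on the right, with the multiple of $I$ added to the last term. If $T$ lies in a block of $\pi_j$, changing $a_T$ does not change the block sums of $y(a)$. Hence $R_{\pi_j}$ depends only on the pointers in $V(\pi_j)$.

*The trace bound.* For a map $\psi:\mathbb R^{r'}\to\mathcal H$ put $\|\psi\|_*^2=|\mathcal Y|\max_y\|1_y\psi\|_F^2$. By (12), $\|\Pi_j\psi\|_*^2\le\lambda\|\psi\|_*^2$. By (11), $\|BP_w^{1/2}\|_*^2=O(1)$. Induction on $j$ gives $\|B_jP_w^{1/2}\|_*^2=O(\lambda^{j-1})$. Consequently

$$\operatorname{tr}(P_wR(a))=O\Big(1+\lambda\sum_j\|B_jP_w^{1/2}\|_*^2\Big)=O(N^{1/16}),$$

which is at most $N^{1/8}$ for large $C_1$. □

## 4 Completing the Lower Bound

In this section we prove Proposition 4 by showing that (10) fails for random tables. Table lookups as a lifting device go back to Raz and McKenzie (1999). The use of $D$ follows Chan, Lee, Raghavendra and Steurer (2016). Testing against a low-degree matrix polynomial in Section 4.2 is an idea of Lee, Raghavendra and Steurer (2015).

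Choose all table entries independently and uniformly from $Z$. Recall that $\log r\le b^2$, and that $b$ can be made large through $C_1$.

We use the inequality of McDiarmid (1989). If changing one of $\nu$ independent variables changes a function by at most $\alpha$, then a deviation of $s$ from its mean in a given direction has probability at most $\exp(-2s^2/(\nu\alpha^2))$. Here $\nu=O(N)$ and $\alpha=O(1/N)$. In particular, with probability at least $1/2$,

$$\mathbb E_a\big[D(w(a))f(w(a))\big]\le-1/2.\tag{13}$$

### 4.1 Linear Relaxations

By (10) we can write $Q(a)_{ii}=h_i(a)R(a)_{ii}$ with $0\le h_i\le1$. Fix $i$, a partition $\pi\in\mathcal P$, and the pointers in $V(\pi)$. Let $\xi$ be the average of $D(w(a))h_i(a)$ over the other pointers.

Given the tables in $V(\pi)$, the mean of $\xi$ is nonnegative, because $\mathbb E[D\mid z_{V(\pi)}]\ge0$. Hence $\xi<-N^{-1/4}$ has probability $\exp(-\Omega(\sqrt N))$. There are only $r'N^{O(1)}$ such quantities $\xi$. So some $w$ satisfies (13) and makes all of them at least $-N^{-1/4}$.

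Since $P_w$ is diagonal and $R_\pi$ depends only on the pointers in $V(\pi)$,

$$-\tfrac12\ge\sum_{i,\pi}(P_w)_{ii}\,\mathbb E_a\big[D(w(a))h_i(a)R_\pi(a)_{ii}\big]\ge-N^{-1/4}\,\mathbb E_a\operatorname{tr}(P_wR(a))\ge-N^{-1/8}.$$

This is false for large $N$.

### 4.2 Semidefinite Relaxations

Change the basis so that $\mathbb E_aR(a)=I$. Then $\operatorname{tr}P_w\le N^{1/8}$. The matrix

$$Y(w)=\|D\|_\infty^{-1}\,\mathbb E_a\big[D(w(a))Q(a)\big]$$

has norm at most 1. Whenever (13) holds, it has an eigenvalue at most $-\eta$, where $\eta=N^{-1/8}/(2\|D\|_\infty)$.

Let $p=\lceil\sqrt N\rceil$ and $U(w)=(I-Y(w))^p$. Consider the orthogonal decomposition $U=\sum_EU_E$. Here $E$ is a set of table entries, and $U_E$ depends only on these entries and has mean zero in each of them. Only sets $E$ with at most $p$ entries from each table occur.

Call $E$ *bad for* $a$ if $\{T:(T,a_T)\in E\}$ lies in no view from $\mathcal P$. In that case, for every $\pi\in\mathcal P$ there is a $T\notin V(\pi)$ with $(T,a_T)\in E$. The matrix $R_\pi(a)$ does not depend on this $a_T$. Therefore

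$$\mathbb E_a\big[1_{\{E\text{ bad for }a\}}\,Q(a)\big]\preceq\beta I,\qquad\beta=2^tp/N.\tag{14}$$

Write $U(w)Q(a)^{1/2}=\psi_0+\psi_1$, where $\psi_1$ collects the sets that are bad for $a$. Use the norm $\|\psi\|_2^2=\mathbb E_{w,a}\|\psi\|_F^2$, and put $M_j=\mathbb E_w\operatorname{tr}(I-Y)^j$. Orthogonality and (14) give

$$\|\psi_0\|_2^2+\|\psi_1\|_2^2\le M_{2p},\qquad\|\psi_1\|_2^2\le\beta M_{2p}.$$

Fix $a$ and all table entries other than $w(a)$. Every entry of $\psi_0$ is then a sum of $\mathcal P$-local functions of $w(a)$. Hence $\mathbb E\big[D(w(a))\|\psi_0\|_F^2\big]\ge0$, and

$$M_{2p}-M_{2p+1}=\mathbb E_w\operatorname{tr}(UYU)=\frac{\mathbb E\big[D(w(a))\|\psi_0+\psi_1\|_F^2\big]}{\|D\|_\infty}\ge-3\sqrt\beta\,M_{2p}.$$

On the other hand, $M_{2p}\ge(1+\eta)^{2p}/2$. The numbers $M_j/r'$ are the moments of a nonnegative random variable, so

$$1+3\sqrt\beta\ \ge\ \frac{M_{2p+1}}{M_{2p}}\ \ge\ \Big(\frac{M_{2p}}{r'}\Big)^{1/(2p)}\ \ge\ (1+\eta)(2r')^{-1/(2p)}.$$

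This implies $\eta=O(N^{-1/4}+b^2N^{-1/2})$, which is false for large $b$. Proposition 4 is proved. □

## 5 Proofs of the Main Theorems

### 5.1 Reconstructing a Subadditive Dual

*Proof of Theorem 1.* We prove the following by induction on $t$, for arbitrary $A$. If $\mathrm{SP}(A)$ has a linear formulation of size $r\ge2$, then $r2^{O(\sqrt{\log r})}$ pairs derive all solutions with at most $t$ columns.

The polytope has dimension at most $r$. Distinct solutions with two columns share no column, so there are at most $r+1$ of them, and each needs one pair. This settles $t\le2$.

Let $t\ge3$. Shorter solutions are covered by induction. A point of the polytope is determined by a fixed set of at most $r$ coordinates, so at most $(r+1)^t$ solutions have $t$ columns. We derive them in rounds.

Let $\mathcal U\ne\emptyset$ be the set of those not yet derived. Choose $v_1,\dots,v_t\in\mathbb F_2^m$ at random, and give a column $S$ color $i$ if $(v_j\cdot S)_j$ is the $i$th unit vector. The columns of a solution are linearly independent, so each member of $\mathcal U$ is rainbow with probability at least $2^{-t^2}$. Fix the vectors so that the set $\Omega_0$ of rainbow members has size at least $2^{-t^2}|\mathcal U|$.

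As $\Omega_0$ is nonempty, $v_i\cdot\mathbf 1=1$ for all $i$. Every solution made of colored columns thus uses each color an odd number of times, and we have a coloring.

Let $q$ be the number of closed families. Let $\gamma$ be as in Proposition 4, with $C$ large enough for all closed families that have a linear hard pair.

**Case 1.** Some cell of $\Omega_0$ for a partition $\{I,[t]\setminus I\}$ has more than $|\Omega_0|/(q\gamma)$ elements. Its members share the set $S=S_I$. Take one member and fix to 1 the variables of its columns outside $S$. This gives a formulation of size $r$ for the problem of partitioning $S$. The same holds for $[m]\setminus S$. Apply the induction hypothesis to both problems and add the pair $\{S,[m]\setminus S\}$. The resulting pairs derive the whole cell.

**Case 2.** There is no such cell. Call a cell *heavy* if it has more than $|\Omega_0|/(qr\gamma)$ elements. For $\sigma\in\Omega_0$, let $\mathcal P_\sigma$ consist of the partitions with at most two blocks and those whose cell containing $\sigma$ is heavy. This family is closed.

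Some $\Omega\subseteq\Omega_0$ with $|\Omega|\ge|\Omega_0|/q$ has a common family $\mathcal P$, and it satisfies (a) and (b). Since our relaxation is exact, Propositions 1 and 4 show that $\mathcal P$ contains a tree.

For each inner node of the tree take all its heavy cells. There are at most $qr\gamma$ of them, and each splits $[m]$ into three sets $S,S',S''$. Add the pairs $\{S,S'\}$ and $\{S\cup S',S''\}$ for all orderings of the three sets. Merging columns along the tree derives every member of $\Omega$.

In both cases a round adds $r2^{O(\sqrt{\log r})}$ pairs and derives at least a fraction $2^{-t^2}/(q\gamma)$ of $\mathcal U$. After $O(\gamma\log r)$ rounds $\mathcal U$ is empty. □

### 5.2 Complete Matrices

*Proof of Theorem 2.* Give a column color $i$ if it meets the first $t$ rows exactly in row $i$. This is a coloring. Let $\Omega$ consist of all rainbow solutions, and take $\mathcal P$ from Proposition 3. We may assume that $m$ is large and $2\le r\le3^m$, so $\gamma=2^{O(\sqrt m)}$ in Proposition 4.

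For part 1 use three colors. Then $|\Omega|=3^{m-3}$, and a cell of a partition with two blocks has at most $2^{m-3}$ elements, so (a) holds. The only partition outside $\mathcal P$ has three blocks, and its cells are single solutions. By Proposition 4, condition (b) must fail, so $r>3^{m-3}/\gamma$.

For part 2, a random ordered partition of $[m]$ into $t$ sets of size $k$ puts row $i$ into set $i$ for all $i\in[t]$ with probability at least $t^{-t}$. Hence a $\pi$-cell contains at most a fraction

$$\frac{t^t}{m!}\prod_{I\in\pi}(|I|k)!$$

of $\Omega$. For two blocks this is at most $t^t2^{-k}$, so (a) holds.

If $\pi\notin\mathcal P$, all blocks have at most $d$ elements. By log-convexity of the factorial, the product is then largest for the block sizes $d,d,1$. The fraction is thus at most $t^t/\Theta$, and Proposition 4 forces $r>\Theta/(t^t\gamma)$.

For the upper bound, take all pairs of disjoint sets of sizes $jk$ and $k$ with $1\le j\le d$, and all complementary pairs of sizes $dk$ and $(d+1)k$. Each of these $d+1$ classes has at most $\Theta$ members. Any solution is derived by merging $d+1$ of its columns one at a time, doing the same with the other $d$, and joining the two unions. □
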